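# CONDITION NUMBER COMPLEXITY OF CONIC LINEAR SYSTEMS IN PARALLEL TIME: THE EXPONENT TWO IS OPTIMAL FOR GENERAL CONES UNLESS PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Epelman and Freund resolve the conic linear system $b-Ax\in C_Y$, $x\in C_X$ in a number of iterations that is essentially $\mathcal C(d)^2$, whatever the dimensions, where $\mathcal C(d)$ is Renegar's condition number of the data $d=(A,b)$. Each iteration minimizes a linear function over a section of $C_X$. We show that, for general cones and under a standard complexity hypothesis, more sophisticated iterations cannot lower this exponent.

We construct a sequence of cones over whose sections every linear function can be minimized in polylogarithmic parallel time. For these cones, any Boolean circuit of depth $T$ can be evaluated by deciding one system of polynomial size with $\mathcal C(d)=O(\sqrt T)$. Consequently, unless PSPACE = EXP, no deterministic algorithm with polynomial work decides feasibility over these cones in parallel time $\mathcal C(d)^{e}(\log N)^{O(1)}$ with $e<2$, where $N$ is the input length. The exponent $e=2$ is attained. Time and work are measured in bit operations, and no oracle restriction is placed on the algorithm.

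For the semi-definite cone we do not determine the exponent, but we prove that feasibility is P-complete, under NC reductions, even when $\mathcal C(d)$ is polynomially bounded.

**AMS Subject Classification:** 90C25, 90C22, 90C60, 68Q17

**Keywords:** Conditioning, Parallel Complexity, von Neumann's Algorithm, P-Completeness

## 1 Introduction

This paper concerns lower bounds for the conic linear system

$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\qquad x\in C_X. \tag{1}$$

The closed convex cones $C_X\subset X$ and $C_Y\subset Y$ are fixed, and the data is $d=(A,b)$. Following Renegar [24], let $\|d\|=\max\{\|A\|,\|b\|\}$, and let $\rho(d)$ be the distance from $d$ to the data with the opposite feasibility status. The condition number is $\mathcal C(d)=\|d\|/\rho(d)$.

Epelman and Freund [9] extended von Neumann's algorithm to (1). Up to logarithmic factors, their method takes $O(\mathcal C(d)^2)$ iterations, and the dimensions do not enter this bound. An iteration consists of matrix-vector products, projections onto $C_Y$, and one linear minimization over a section of $C_X$. Interior-point and ellipsoid methods depend only on $\log\mathcal C(d)$, but their iteration bounds grow with the dimension or the barrier parameter. In [9] the poor dependence on $\mathcal C(d)$ is attributed to the simplicity of the iterations. We ask whether it is instead the price of independence from the dimension.

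To make the question precise, one must say what an iteration may do. We allow any computation with polynomial work and polylogarithmic parallel time. This includes solving linear systems, rescaling the space, and exploiting the definition of the cones. The question then becomes the following. For which exponents $e$ can (1) be decided with polynomial work in parallel time $\mathcal C(d)^e(\log N)^{O(1)}$, where $N$ is the input length?

Our main result, Theorem 5.1, answers this for the class of cones on which the iterations of [9] are themselves fast. The exponent $2$ is attainable throughout this class. For one explicit sequence of cones in the class, no smaller exponent is attainable by a deterministic algorithm unless PSPACE = EXP. The hard systems have Euclidean norms, $C_Y=\{0\}$, and $A$ a multiple of the identity, so that only $b$ varies. Some hypothesis is needed, because the exponent would be $0$ if P = NC.

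These cones are built for the purpose. Our second result, Theorem 6.1, concerns the semi-definite cone: feasibility is P-complete even with a polynomially bounded condition number. Thus some positive exponent is necessary for this cone too, unless every problem in P can be solved with polynomial work in parallel time $N^{e}$ for every $e>0$.

Two lines of earlier work are relevant. The first is oracle complexity. Nemirovski and Yudin [23] proved the lower bound $1/\epsilon^2$ for nonsmooth convex minimization. Nemirovski [22] and later authors [3], [7], [5] extended such bounds to parallel queries. Kornowski and Shamir [18] showed that linear separation with margin $\rho$ needs order $\rho^{-2}$ one-sided deterministic queries.

These arguments hide the instance from the algorithm, whereas in (1) the cones and the data are known. The difference matters. For linear separation, which corresponds to the nonnegative orthant, Karmarkar, O'Carroll and Sidford need only $\tilde O(\rho^{-2/3})$ matrix-vector products [16], and with randomization only $\tilde O(\rho^{-2/3})$ parallel time [17]. Oracle bounds leave open whether the structure of a cone always permits such a gain. Theorem 5.1 shows that it does not, under the stated hypothesis.

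The second line is P-completeness [12]. Linear programming is P-hard [8], but in the classical reduction an error can double at every gate, so the condition number need not be polynomially bounded. Kalai, Raz and Regev [14] proved that approximate optimization over a fixed polyhedron is hard, using the no-signaling proofs of [15]. Their reduction has quasi-polynomial size, and it is the closest predecessor of Theorem 6.1 that we know. The space-efficient interactive proofs of [11] are also related, but their messages are long for deep circuits, and we do not see how to obtain a polynomial-size linear program from them. Reductions that preserve the exponent of parallel time were studied by Condon [6]. We know of no earlier published one for a condition number.

The main construction must encode a long sequential computation in a convex set, while keeping *every* linear function easy to minimize over that set. We use one generator for each initial segment of each computation. As in Nemirovski's function [22], later generators carry slightly larger offsets. A late generator can then be optimal only if the objective is correlated with its segment or with the preceding one. In that case list decoding [26] recovers the segment from the objective, and the segment can be checked in parallel.

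Section 2 fixes the model, and Section 3 gives the upper bound in finite precision. Section 4 constructs the cones, and Section 5 proves the main theorem. Section 6 treats the semi-definite cone. Section 7 discusses consequences and limitations.

## 2 Preliminaries, Assumptions, and the Model of Computation

The spaces $X$ and $Y$ are finite dimensional. The norm on $X$ is arbitrary unless specified, and the norm on $Y$ is Euclidean. Logarithms are to base $2$. We use the following standard estimates of $\rho(d)$; compare [24].

**Lemma 2.1** *Let $r>0$.*

*(i) Suppose that for every $\zeta$ with $\|\zeta\|\le r$ there is $x\in C_X$ with $\|x\|\le R$ and $b+\zeta-Ax\in C_Y$. Then (1) is feasible and $\rho(d)\ge r/(R+1)$.*

*(ii) Suppose that $\|Ax-b+y\|\ge r(1+\|x\|)$ for all $x\in C_X$, $y\in C_Y$. Then (1) is infeasible and $\rho(d)\ge r$.*

*(iii) If (1) is infeasible, then $\|Ax-\tau b+y\|\ge\rho(d)(\tau+\|x\|)$ for all $x\in C_X$, $y\in C_Y$, $\tau\ge0$.*

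**Proof:** Let $(A',b')$ be at distance $\delta$ from $d$.

(i) If $(A',b')$ is infeasible, there is a unit vector $s$ that is nonnegative on the convex cone $A'C_X+C_Y$ and satisfies $\langle s,b'\rangle\le0$. Take $x$ for $\zeta=-rs$, and put $y=b+\zeta-Ax$. Then $0\le\langle s,A'x+y\rangle\le\delta R+\delta-r$.

(ii) If $x$ is feasible for $(A',b')$ and $y=b'-A'x$, then $\|Ax-b+y\|\le\delta(1+\|x\|)$. Hence $\delta\ge r$.

(iii) By continuity assume $\tau>0$. Put $g=(Ax-\tau b+y)/(\tau+\|x\|)$, and let $z$ be a functional of norm one with $\langle z,x\rangle=\|x\|$. Then $x/\tau$ is feasible for $(A-g\langle z,\cdot\rangle,\ b+g)$, so $\|g\|\ge\rho(d)$. ∎

A *parallel algorithm* is a logspace-uniform family of Boolean circuits of fan-in at most two. Its *work* is the size of the circuit, and its *parallel time* is the depth. We call a computation *fast* if it has polynomial work and polylogarithmic parallel time, that is, if it is in NC. The following are fast: logspace computations, sorting, arithmetic with rationals and polynomials, square roots to a prescribed number of bits, and linear algebra over finite fields [12], [4], [21].

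We consider families of pairs $(C_X,C_Y)$ indexed by size parameters. The next two assumptions express that the iterations of [9] are fast.

**Assumption 1** *The cone $C_X$ is regular (closed, convex, pointed, with nonempty interior). There is a functional $\bar u$ with $\beta\|x\|\le\langle\bar u,x\rangle\le\|x\|$ on $C_X$, where $\beta>0$ is a constant of the family.*

**Assumption 2** *Projection onto $C_Y$ and the conic section optimization problem*

$$(\mathrm{CSOP}_c):\qquad \min\{\langle c,x\rangle\mid x\in C_X,\ \langle\bar u,x\rangle=1\}$$

*can be solved fast to accuracy $2^{-\pi}$, for rational input and $\pi$ given in unary. For $(\mathrm{CSOP}_c)$ this means that the output is within $2^{-\pi}$ of a feasible point whose value is within $2^{-\pi}$ of the minimum.*

**Definition 2.1** *In the decision problem (DEC) for a family of cones, the input consists of the size parameters, rational data $d$, and an integer $\kappa$, with the promise that $\|d\|\le1$ and $\rho(d)\ge1/\kappa$. The question is whether (1) is feasible. Let $N$ be the input length, with the size parameters and $\kappa$ in unary. An algorithm has exponent $e$ if it provides, for each value of the size parameters, $\kappa$ and $N$, a circuit for (DEC) of size $N^{O(1)}$ and depth at most $\kappa^e(\log N)^{O(1)}$.*

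The promise implies $\mathcal C(d)\le\kappa$, and supplying $\kappa$ can only help the algorithm. By Lemma 2.1(iii), an infeasible instance has no point with residual below $1/\kappa$. So an algorithm that resolves (1) in the sense of [9], with tolerance $\epsilon<1/\kappa$, also solves (DEC).

We describe sequential computations as follows. A *program* $\Gamma$ of *width* $w$ consists of a *time* $T\in\{1,\dots,w\}$ and functions $g_1,\dots,g_w:\{0,1\}^w\to\{0,1\}$, each depending on at most two coordinates. We identify a program with its description. Its states are

$$V_0=0,\qquad V_t=(g_1(V_{t-1}),\dots,g_w(V_{t-1})),$$

and it *accepts* if the first bit of $V_T$ is $1$. Otherwise it *rejects*.

A circuit with fixed inputs becomes a program if we regard the inputs as constant gates and list the gates with the output first. By induction, every gate of depth at most $t$ has its correct value in $V_t$. Thus size corresponds to width and depth to time, and deciding acceptance is P-complete under logspace reductions [12].

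## 3 An Elementary Algorithm with Exponent Two

The method of this section is a fixed-step form of the generalized von Neumann algorithm, and the argument is that of Lemma 4.1 of [9]. We include it to account for rounding.

Let $\mathcal H$ be the convex hull of $-b$ and the points $Ax$ with $x\in C_X$, $\langle\bar u,x\rangle=1$. Every point of $\mathcal H$ has norm at most $1/\beta$. Let $\Pi(v)=v+\Pr_{C_Y}[-v]$, which is the projection of $v$ onto the dual cone $C_Y^*$. Put $\omega=1/(4\kappa)$, and let $J$ be an integer of order $\kappa^2$ with $J>8\kappa^2/\beta^2$.

**Algorithm**

- *Initialization:* $r_0=0$.
- *Iteration $j=0,\dots,J-1$:* Compute a point $r_{j+1}$ within $\omega$ of $\Pi(r_j+h_j)$, for some $h_j\in\mathcal H$ that minimizes $\langle r_j,h\rangle$ over $\mathcal H$ to within $\omega$.
- *Output:* "feasible" if $\|r_J\|<3J/(4\kappa)$, and "infeasible" otherwise.

The iterates have polynomially bounded norms, so $O(\log N)$ bits per coordinate suffice. By Assumption 2, each iteration is fast.

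Suppose that (1) is feasible. Scaling a solution gives $h\in\mathcal H$ with $-h\in C_Y$. Since $r_j$ is within $\omega$ of $C_Y^*$, we have $\langle r_j,h_j\rangle\le\omega/\beta+\omega\le 1/(2\beta^2)$. Hence

$$\|r_{j+1}\|\le(\|r_j\|^2+2/\beta^2)^{1/2}+\omega .$$

Induction gives $\|r_J\|\le\sqrt{2J}/\beta+J\omega<3J/(4\kappa)$.

Suppose that (1) is infeasible. By Lemma 2.1(iii), every point of $\mathcal H+C_Y$ has norm at least $1/\kappa$. The point $r_J$ is within $J\omega$ of $J\mathcal H+C_Y$, so $\|r_J\|\ge3J/(4\kappa)$. We have shown:

**Theorem 3.1** *Under Assumptions 1 and 2, (DEC) has an algorithm with exponent $2$.* ∎

## 4 A Cone Built from Computation Histories

All norms in this section are Euclidean.

### 4.1 Fingerprints

Fix positive integers $L$ and $g$. Put $r=2g^3L$, and let $p$ be the least prime exceeding $r^2$. To a string $\sigma\in\{0,1\}^L$ associate the polynomial $f_\sigma(z)=\sum_i\sigma_iz^{i-1}$ over $\mathbb F_p$. Let $E$ be the Euclidean space with orthonormal basis $e_{z,a}$, where $z\in\{1,\dots,r^2\}$ and $a\in\mathbb F_p$. The *fingerprint* of $\sigma$ is

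$$u(\sigma)=\frac1r\sum_{z=1}^{r^2}e_{z,f_\sigma(z)} .$$

It is a unit vector. Distinct polynomials of degree less than $L$ agree at fewer than $L$ points, so

$$0\le\langle u(\sigma),u(\sigma')\rangle\le L/r^2\le1/4\qquad(\sigma\ne\sigma'). \tag{2}$$

The next lemma is Sudan's decoding algorithm [26], with the standard use of Newton's iteration to find roots.

**Lemma 4.1** *Given $L$ and $g$ in unary and a rational $y\in E$ with $\|y\|\le1$, one can list fast all $\sigma$ with $|\langle y,u(\sigma)\rangle|\ge2/g$.*

**Proof:** Let $S=\{(z,a):|y_{z,a}|\ge1/(gr)\}$, so that $|S|\le(gr)^2$. By solving a homogeneous linear system in $(gr+1)^2$ unknowns, find a nonzero polynomial $Q(z,a)$ over $\mathbb F_p$ that has degree at most $gr$ in each variable and vanishes on $S$.

Let $\sigma$ be one of the required strings, and write $f=f_\sigma$. Suppose that $\nu$ points of the graph of $f$ lie in $S$. These contribute at most $\sqrt\nu/r$ to $|\langle y,u(\sigma)\rangle|$, and the other points contribute at most $1/g$. Hence $\nu\ge r^2/g^2=2grL$. The polynomial $Q(z,f(z))$ has degree at most $grL$, so it vanishes identically.

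Let $Q_j=\partial^jQ/\partial a^j$, and let $D$ be the degree of $Q$ in $a$. Since $D<p$, the polynomial $Q_D$ is nonzero, and it does not involve $a$. So for some $j<D$,

$$Q_j(z,f(z))\equiv0,\qquad Q_{j+1}(z,f(z))\not\equiv0 .$$

The second polynomial has degree less than $p$, so it is nonzero at some $z_0\in\mathbb F_p$. Start from the constant $\phi=f(z_0)$ and iterate

$$\phi\leftarrow\phi-\frac{Q_j(z_0+Z,\phi)}{Q_{j+1}(z_0+Z,\phi)}\pmod{Z^L}.$$

The denominator has a nonzero constant term. Each step doubles the number of initial coefficients on which $\phi$ agrees with $f(z_0+Z)$. After $\lceil\log L\rceil$ fast steps we have recovered $f$.

The algorithm runs this iteration simultaneously for all choices of $j$, $z_0$ and the starting constant, discarding those with a noninvertible denominator. It keeps the results that have coefficients in $\{0,1\}$ and satisfy the required inequality. ∎

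### 4.2 The cone and its conic section problem

Fix a width $w$. For a program $\Gamma$ of width $w$ and time $T$, and for $0\le t\le T$, the *history* $H_t(\Gamma)$ is the list $(\Gamma,t,V_1,\dots,V_t)$. We write it as a string of a fixed length $L=O(w^2)$.

One can test fast whether a string is a history, because all the equations between consecutive states can be checked at once. One can also compute $H_{t+1}(\Gamma)$ fast from $H_t(\Gamma)$ when $t<T$.

Take the fingerprints of Section 4.1 with $g=280w^2$, and write $u_t(\Gamma)=u(H_t(\Gamma))$. Put

$$\delta=\frac1{10w^2},\qquad \gamma=\gamma(\Gamma)=\frac1{5\lceil\sqrt T\rceil},\qquad o_t(\Gamma)=1-2\gamma+t\delta .$$

Since $(T+1)\delta\le1/(5w)\le\gamma$, we have

$$3/5\le1-2\gamma\le o_t(\Gamma)\le1-\gamma\qquad(1\le t\le T+1). \tag{3}$$

We work in $E^{w+1}\times\mathbb R$ and write its points as $(v;o)$, with blocks $v=(v_0,\dots,v_w)$. Let $K_w$ be the convex hull of the following generators.

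- For every program $\Gamma$ of width $w$ and every $1\le t\le T$, the point $a_t(\Gamma)$. It has $v_0=-u_0(\Gamma)$, $v_t=u_t(\Gamma)$, all other blocks zero, and $o=o_t(\Gamma)$.
- For every *accepting* $\Gamma$, the point $a_{T+1}(\Gamma)$. It has $v_0=-u_0(\Gamma)$, all other blocks zero, and $o=o_{T+1}(\Gamma)$.
- The point $a_*=(0;1/2)$.
- The points of the disc $W=\{(v;4):\|v\|\le2\}$.

Define

$$C_w=\{(\lambda k,\lambda):k\in K_w,\ \lambda\ge0\},$$

and let $\bar u$ be the last coordinate. The dimension is polynomial in $w$. The set $K_w$ is compact and lies in the ball of radius $\sqrt{20}$. It has nonempty interior because it contains $W$ and $a_*$. So $C_w$ satisfies Assumption 1 with $\beta=1/5$.

**Lemma 4.2** *For every rational objective, an exact minimizer of $(\mathrm{CSOP}_c)$ for $C_w$ can be computed fast to any prescribed number of bits.*

**Proof:** We must minimize a function $\langle y,v\rangle+\tau o$ over the generators. The minimum over $W$ is $4\tau-2\|y\|$. It is attained at $(-2y/\|y\|;4)$, or at any point of $W$ if $y=0$.

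First suppose that $\|y\|\ge7\tau$, which includes the case $\tau\le0$. Every generator outside $W$ has $\|v\|\le\sqrt2$ and $0\le o\le4$. Its value is therefore at least $\min\{0,4\tau\}-\sqrt2\|y\|$. Since $4/7<2-\sqrt2$, this is at least $4\tau-2\|y\|$, and the best point of $W$ is optimal.

Otherwise, scale the objective so that $\tau=1$ and $\|y\|<7$. For a program $\Gamma$ put

$$\theta_t=\langle y_t,u_t(\Gamma)\rangle\quad(0\le t\le T),\qquad\theta_{T+1}=0 .$$

The value of $a_t(\Gamma)$ is $-\theta_0+\theta_t+o_t(\Gamma)$. Call $(\Gamma,t)$ *heavy* if $|\theta_t|\ge\delta/2$.

Apply Lemma 4.1 to each $y_t/7$, noting that $2/g=\delta/14$, and keep the strings that are histories with index $t$. This yields $H_t(\Gamma)$ for every heavy pair. Form a list consisting of the best point of $W$, the point $a_*$, and, for every heavy pair, those of $a_t(\Gamma)$ and $a_{t+1}(\Gamma)$ that are defined. When $t=T$, the history shows whether $a_{T+1}(\Gamma)$ is defined. The list is computed fast.

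We claim that no generator $a_t(\Gamma)$ is better than the best listed point. If $(\Gamma,t)$ is heavy, the generator is listed. Suppose that it is not heavy.

If $(\Gamma,0)$ is not heavy either, the value of $a_t(\Gamma)$ exceeds $o_t(\Gamma)-\delta\ge1-2\gamma>1/2$. So $a_*$ is better.

If $(\Gamma,0)$ is heavy, let $s\ge1$ be the least index for which $(\Gamma,s)$ is not heavy. Then $s\le t$, so $a_s(\Gamma)$ is defined. It is listed because $(\Gamma,s-1)$ is heavy. If $s<t$, then

$$\theta_s+o_s(\Gamma)<\delta/2+o_t(\Gamma)-\delta<\theta_t+o_t(\Gamma),$$

so $a_s(\Gamma)$ is better than $a_t(\Gamma)$. This proves the claim.

All listed values are rational except $4-2\|y\|$, which can be compared with the others exactly by squaring. ∎

### 4.3 The condition number of the system of a program

For a program $\Gamma$ of width $w$, define

$$k_\Gamma=(-u_0(\Gamma),0,\dots,0;1),\qquad b_\Gamma=(k_\Gamma,1),\qquad d_\Gamma=(I,b_\Gamma),$$

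and take $C_X=C_w$, $C_Y=\{0\}$. The system asks whether $b_\Gamma\in C_w$. Its data depends only on the description of $\Gamma$ and is computable in logarithmic space. Also $\|d_\Gamma\|=\sqrt3$.

**Lemma 4.3** *The system with data $d_\Gamma$ is feasible if and only if $\Gamma$ accepts. In both cases $\rho(d_\Gamma)\ge\gamma/48$.*

**Proof:** Suppose that $\Gamma$ accepts. Write $k_\Gamma=(v^\circ;1)$ and $a_{T+1}(\Gamma)=(v^\circ;o)$. Given $(\zeta;\omega)$ of norm at most $\gamma/8$, put $\lambda=(1+\omega-o)/(4-o)$. By (3), $\gamma/4\le\lambda\le1$. Moreover

$$k_\Gamma+(\zeta;\omega)=(1-\lambda)(v^\circ;o)+\lambda(v^\circ+\zeta/\lambda;4),$$

and the last point lies in $W$. Thus $K_w$ contains the ball of radius $\gamma/8$ about $k_\Gamma$.

If $(\xi,h)$ has norm at most $\gamma/16$, then

$$\left\|\frac{k_\Gamma+\xi}{1+h}-k_\Gamma\right\|=\frac{\|\xi-hk_\Gamma\|}{1+h}\le\frac{\sqrt3\,\gamma/16}{1-1/80}\le\frac\gamma8 .$$

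Hence $b_\Gamma+(\xi,h)\in C_w$, and this point has norm at most $2$. Lemma 2.1(i) gives feasibility and $\rho(d_\Gamma)\ge\gamma/48$.

Now suppose that $\Gamma$ rejects, and put

$$s=(u_0(\Gamma),\,3\gamma u_1(\Gamma),\dots,3\gamma u_T(\Gamma),\,0,\dots,0;\,1).$$

Its $v$-part has squared norm $1+9\gamma^2T\le2$, and $\langle s,k_\Gamma\rangle=0$. We evaluate $s$ on the generators.

- On $a_t(\Gamma)$ with $t\le T$, the value is $-1+3\gamma+o_t(\Gamma)\ge\gamma$. There is no generator $a_{T+1}(\Gamma)$.
- On a generator of another program, the value is at least $-1/4+3/5$, by (2) and (3).
- On $a_*$ the value is $1/2$, and on $W$ it is at least $4-2\sqrt2$.

Since $\gamma\le1/5$, it follows that

$$\langle s,k-k_\Gamma\rangle\ge\gamma\qquad(k\in K_w). \tag{4}$$

The vector $s'=(s,-\gamma/2)$ has norm at most $2$. For $x=(\lambda k,\lambda)\in C_w$ we have $\|x\|\le5\lambda$, and so

$$2\|x-b_\Gamma\|\ge\langle s',x-b_\Gamma\rangle\ge\frac\gamma2(\lambda+1)\ge\frac\gamma{10}(\|x\|+1).$$

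Lemma 2.1(ii) gives infeasibility and $\rho(d_\Gamma)\ge\gamma/20$. ∎

## 5 Optimality of the Exponent Two

By Lemma 4.3, an exponent below $2$ would shorten every deep circuit by a polynomial factor. The shortened computation is again a circuit, so the gain can be repeated. Self-improvement arguments of this kind are familiar in complexity theory; see [20] for one concerning circuit evaluation.

**Lemma 5.1** *Suppose that, for some $\alpha<1$, acceptance of programs of width $w$ and time $T$ is decided by circuits of size $w^{O(1)}$ and depth $T^\alpha(\log w)^{O(1)}$. Then every language in P has (possibly nonuniform) circuits of polylogarithmic depth. If the given circuits are logspace-uniform, then PSPACE = EXP.*

**Proof:** We may assume that $\alpha$ is positive and rational, and that widths are powers of $2$ and at least $4$. Fix the input of the appropriate circuit to be the description of $\Gamma$, and pad with dummy gates. This gives a program $\Gamma'$ that accepts exactly when $\Gamma$ does. For a fixed integer $c\ge2$, we can take its width and time to be

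$$w'=w^c,\qquad T'=\min\{w',\lfloor T^\alpha(\log w)^c\rfloor\}.$$

Take a language in P and an input of length $n$. Reduce it to a program $\Gamma_0$ of width $w_0=n^{O(1)}$ and time $T_0=w_0$. Put $\Gamma_{j+1}=\Gamma_j'$, and stop at

$$J=\left\lceil\frac{\log\log w_0}{\log(1/\alpha)}\right\rceil .$$

Then $\log w_J=c^J\log w_0=(\log n)^{O(1)}$. The recurrence $\log T_{j+1}\le\alpha\log T_j+c\log\log w_J$ gives

$$\log T_J\le1+\frac c{1-\alpha}\log\log w_J .$$

So $T_J=(\log n)^{O(1)}$ as well.

The $J$ circuits used depend only on $n$. The description of $\Gamma_{j+1}$ is obtained by copying that of $\Gamma_j$ into constant gates, and $\Gamma_J$ can be evaluated in depth $O(T_J\log w_J)$. This proves the first assertion.

In the uniform case, $\Gamma_{j+1}$ is computable from $\Gamma_j$ in space $O(\log w_j)$. Recomputing intermediate bits whenever they are needed, we obtain any bit of $\Gamma_J$ in space $O(\sum_{j\le J}\log w_j)$. We evaluate $\Gamma_J$ recursively, with $T_J$ levels of recursion and $O(\log w_J)$ bits per level. Thus every language in P is decidable in polylogarithmic space.

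Finally, a language in EXP becomes a language in P when its inputs are padded to exponential length. The padding need not be written down, so the original language is decidable in polynomial space. ∎

We can now state the main result.

**Theorem 5.1** *The cones $C_X=C_w$, $C_Y=\{0\}$, with Euclidean norms, satisfy Assumptions 1 and 2 with $\beta=1/5$. For this family:*

*(i) Acceptance of a program of width $w$ and time $T$ reduces in logarithmic space to an instance of (DEC) of length $w^{O(1)}$ with $A=I/2$ and $\kappa=480\lceil\sqrt T\rceil$.*

*(ii) (DEC) has an algorithm with exponent $2$.*

*(iii) If (DEC) has an algorithm with exponent $e<2$, then PSPACE = EXP.*

*(iv) If (DEC) has a nonuniform or bounded-error randomized algorithm with exponent $e<2$, then every language in P has (possibly nonuniform) circuits of polylogarithmic depth.*

**Proof:** The assumptions were verified in Section 4.2. For (i), use the data $d_\Gamma/2$. It has norm less than $1$, and by Lemma 4.3 its distance to ill-posedness is at least $\gamma/96=1/\kappa$. Part (ii) is Theorem 3.1.

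For (iii), encode the instances in (i) with a length that depends only on $w$ and $T$. Composing the reduction with the algorithm gives uniform circuits of size $w^{O(1)}$ and depth $T^{e/2}(\log w)^{O(1)}$, and Lemma 5.1 applies.

The same argument proves (iv) for nonuniform algorithms. A randomized algorithm becomes a nonuniform one if we take the majority of $O(N)$ independent runs and fix random bits that work for all valid inputs of length $N$ [1]. This adds $O(\log N)$ to the depth. ∎

## 6 Well-Conditioned Semi-Definite Systems

In this section $C_X$ is the cone of positive semi-definite matrices with the trace norm, and $C_Y=\{0\}$. We reduce a program of width $w\ge2$ to a system whose size and condition number are polynomial in $w$.

The obstacle is that errors in a convex relaxation can double at every step. As in [15] and [14], we encode each state and condition on a sample of the encoding being correct. To keep the size polynomial, we use an expander code [27], [25] and sample along an expander walk [2]. The properties we need from both are spectral, so they can be proved by sums of squares.

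### 6.1 The relaxation

Let $q=\lceil\sqrt w\rceil^2$. Take a $\Delta$-regular multigraph on $q$ vertices whose symmetric transition matrix $G$ has norm at most $10^{-3}$ on vectors of mean zero. A fixed power of the Margulis–Gabber–Galil graph has this property, with $\Delta$ a large absolute constant [13, Section 8]. Regard it as a directed graph with $\Delta$ arcs entering and $\Delta$ arcs leaving each vertex.

By the Gilbert–Varshamov bound, there is a binary linear code of length $\Delta$, dimension at least $3\Delta/4$, and minimum weight at least $\Delta/40$. Consider the binary labelings of the arcs for which, at each vertex, the entering labels and the leaving labels both form codewords. They form a linear space of dimension at least $q\Delta/2\ge w$. By linear algebra over $\mathbb F_2$, we can compute fast a linear encoding of $\mathbb F_2^w$ into this space in which each message bit is the label of some arc.

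Let $\xi=(\xi_1,\dots,\xi_T)$ range over $(\mathbb F_2^w)^T$, and put $\xi_0=0$. Each label in the encoding of $\xi_t$ is a linear form in $\xi$. Choose $k=O(\log w)$ so that

$$M=160kwq,\qquad\varepsilon=0.995^{k/2}\qquad\text{satisfy}\qquad M\varepsilon\le1/w .$$

A *view* is a set of linear forms of one of two kinds:

- for one $t$ and one walk with $k$ vertices, the labels in the encoding of $\xi_t$ of all arcs at those vertices;
- a single form, which is a coordinate $\xi_{t,i}$ or an initial partial sum of the terms of a label.

There are $w^{O(1)}$ views, each with $O(\log w)$ forms. For a form $\ell$, put $\chi_\ell(\xi)=(-1)^{\ell(\xi)}$. Let $\mathcal L_j$ be the real span of the $\chi_\ell$ for which $\ell$ lies in the $\mathbb F_2$-span of some $j$ views. Let $\Sigma_j$ be the cone of sums of squares of functions in $\mathcal L_j$, and write $f\preceq_jf'$ if $f'-f\in\Sigma_j$. We use two immediate facts.

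- $\Sigma_i\Sigma_j\subset\Sigma_{i+j}$.
- A nonnegative function determined by the forms of $j$ views lies in $\Sigma_j$, because its square root lies in $\mathcal L_j$.

Let $\mathcal S$ be the set of forms spanned by some four views. Then $D=|\mathcal S|=w^{O(1)}$. A *moment matrix* is a positive semi-definite matrix $Z$ indexed by $\mathcal S$, with unit diagonal, whose entry $Z_{\ell,\ell'}$ depends only on $\ell+\ell'$; compare [19], [10]. It defines a linear functional by $\mathbb E_Z\chi_{\ell+\ell'}=Z_{\ell,\ell'}$. This functional satisfies $\mathbb E_Z1=1$ and is nonnegative on $\Sigma_4$.

Let $\nu(\xi)$ be the number of pairs $(t,i)$ with $\xi_{t,i}\ne g_i(\xi_{t-1})$, and put

$$\Phi=\nu+\mathbf 1[\xi_{T,1}=0],\qquad\eta=\frac1{3qwM}.$$

The function $\Phi$ lies in $\mathcal L_3$. Its mean over all $\xi$ is $\Phi_0=(wT+1)/2\ge1$.

### 6.2 A polynomial gap

The functions introduced next depend on the true states $V_t$. They are used only in the analysis.

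Fix $t$, and call a label *wrong* if it differs in the encodings of $\xi_t$ and $V_t$. Let $s_v$ be the indicator that some arc at the vertex $v$ has a wrong label. Write $[f]$ for the mean of a vector $f$ indexed by the vertices, and multiply such vectors coordinatewise. Define:

- $S_t=[s]$, the fraction of vertices with a wrong label;
- $E_t$, the fraction of labels that are wrong;
- $F_t$, the fraction of walks with $k$ vertices on which $s$ vanishes.

The functions $S_t$, $F_t$ and $1-F_t$ lie in $\Sigma_1$. Also $S_0=0$ and $F_0=1$.

**Lemma 6.1** *$F_tS_t\preceq_3\varepsilon S_t$.*

**Proof:** We drop the index $t$. By linearity of the code, if $s_v=1$ then at least $\Delta/40$ entering labels or at least $\Delta/40$ leaving labels at $v$ are wrong. Summing over $v$ gives

$$S\preceq_180E. \tag{5}$$

A wrong label on an arc from $v$ to $v'$ forces $s_vs_{v'}=1$, so $E\preceq_2[s\,Gs]$. The quadratic form $[f]^2+10^{-3}[f^2]-[f\,Gf]$ is positive semi-definite, and $[s^2]=S$. Hence $[s\,Gs]\preceq_1S^2+10^{-3}S$. Since $1/80-10^{-3}\ge0.01$, we obtain

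$$S(1-S)\preceq_20.99\,S. \tag{6}$$

Define vectors $p_0=1$ and $p_{j+1}=(1-s)\,Gp_j$ for $j<k$. The entry $p_j(v)$ is the fraction of walks with $j$ vertices, starting at $v$, on which $s$ vanishes. Thus $p_j(v)\in\mathcal L_1$ and $F=[p_k]$.

Fix $j$, and write $\mu=[p_j]$ and $Gp_j=\mu+r$. Coordinatewise,

$$1.005(1-s)\mu^2+201r^2-p_{j+1}^2=\tfrac1{200}(1-s)(\mu-200r)^2+201sr^2,$$

which lies in $\Sigma_2$. The spectral bound gives $[r^2]\preceq_110^{-6}[(p_j-\mu)^2]$. Average over the vertices, multiply by $S$, and use (6). The result is

$$S[p_{j+1}^2]\preceq_3S\left(1.005\cdot0.99\,\mu^2+201\cdot10^{-6}[(p_j-\mu)^2]\right)\preceq_30.995\,S[p_j^2].$$

Chaining these inequalities gives $SF^2\preceq_3S[p_k^2]\preceq_3\varepsilon^2S$. Finally, $2\varepsilon SF\preceq_3SF^2+\varepsilon^2S$, because the difference is $S(F-\varepsilon)^2$. ∎

**Lemma 6.2** *If $\Gamma$ rejects, then $\mathbb E_Z\Phi\ge\eta$ for every moment matrix $Z$.*

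**Proof:** Let $e_{t,i}$ be the indicator that $\xi_{t,i}$ differs from the $i$th bit of $V_t$. We have

$$S_t\preceq_11-F_t\preceq_1kS_t,\qquad e_{t,i}\preceq_1qS_t,\qquad E_t\preceq_2\sum_ie_{t,i}. \tag{7}$$

The first two inequalities follow by averaging over walks, since each vertex of a uniform walk is uniform. The third holds because every message bit is a label. For the fourth, a partial sum of a label is wrong only if the previous partial sum or the added coordinate is wrong; add these inequalities along the label.

A bit of $\xi_t$ is wrong only if its equation is violated or one of its arguments is wrong. So

$$\sum_ie_{t,i}\preceq_3\nu+2wqS_{t-1}.$$

Together with (5) and (7), this gives $1-F_t\preceq_3M(S_{t-1}+\nu)$. Multiply by $F_{t-1}$, and use Lemma 6.1, (7), and $F_{t-1}\nu\preceq_4\nu$:

$$F_{t-1}(1-F_t)\preceq_4M\varepsilon(1-F_{t-1})+M\nu .$$

Adding $(1-F_{t-1})(1-F_t)\preceq_21-F_{t-1}$ yields

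$$1-F_t\preceq_4(1+1/w)(1-F_{t-1})+M\nu .$$

Since $F_0=1$ and $T\le w$, it follows that $1-F_T\preceq_43wM\nu$. By (7), $\eta e_{T,1}\preceq_4\nu$. If $\Gamma$ rejects, then $\Phi=\nu+1-e_{T,1}$, and therefore $\eta\preceq_4\Phi$. ∎

### 6.3 The conic linear system

For each nonzero form $\sigma\in\mathcal S+\mathcal S$, choose a *representative* pair $\{\ell,\ell'\}$ with $\ell+\ell'=\sigma$. For an arbitrary symmetric matrix $Z$, define $\mathbb E_Z\chi_\sigma$ to be the entry at that pair, and put $\mathbb E_Z1=1$. The system consists of $Z\succeq0$ and the following linear equations:

- each diagonal entry equals $1$;
- each nonrepresentative off-diagonal entry equals its representative entry;
- $\mathbb E_Z\Phi=\eta/2$.

Its data $d$ is computed fast from $\Gamma$, and $\|d\|\le w^{O(1)}$.

Suppose that $\Gamma$ accepts. Let $Z^*$ be the rank-one moment matrix with entries $\chi_{\ell+\ell'}(V_1,\dots,V_T)$. Then $\mathbb E_{Z^*}\Phi=0$, while $\mathbb E_I\Phi=\Phi_0$. With $\lambda=\eta/(2\Phi_0)$, the matrix $(1-\lambda)Z^*+\lambda I$ solves the system, and its eigenvalues are at least $\lambda$.

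Now perturb the right-hand side by $\zeta$. We restore the first two groups of equations by changing the diagonal and nonrepresentative entries. We restore the last by adding a multiple of $I-Z^*$, with coefficient at most $\|\zeta\|/\Phi_0$ in absolute value. No entry changes by more than $2\|\zeta\|$. For $\|\zeta\|\le\lambda/(2D)$, the resulting matrix is positive semi-definite and has trace at most $2D$. Lemma 2.1(i) gives $\rho(d)\ge w^{-O(1)}$.

Suppose that $\Gamma$ rejects. Let $Z\succeq0$ have a residual of norm $\omega$. Form $Z'$ by setting the diagonal to $1$ and replacing each off-diagonal entry by its representative. No entry changes by more than $\omega$, so $(Z'+D\omega I)/(1+D\omega)$ is a moment matrix. Lemma 6.2 gives

$$\eta\le\frac{\mathbb E_Z\Phi+D\omega\Phi_0}{1+D\omega}\le\frac\eta2+\omega+D\omega\Phi_0 .$$

Thus $\omega\ge w^{-O(1)}$. Since $\operatorname{tr}Z\le D(1+\omega)$, we get $1+\operatorname{tr}Z\le w^{O(1)}\omega$. Lemma 2.1(ii) gives infeasibility and $\rho(d)\ge w^{-O(1)}$.

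Dividing $d$ by a fixed power of $w$, we obtain an instance of (DEC) with $\kappa=w^{O(1)}$. Conversely, the algorithm of Section 3 solves (DEC) for this cone in polynomial time, because $\beta=1$ and an approximate least eigenvector can be computed in polynomial time. We have proved:

**Theorem 6.1** *For the semi-definite cone with the trace norm and $C_Y=\{0\}$, the problem (DEC), in which $\mathcal C(d)\le\kappa\le N$, is P-complete under NC reductions. In particular:*

*(i) Unless P = NC, no algorithm with polynomial work solves it in parallel time polynomial in $\log\kappa$ and $\log N$.*

*(ii) If it has algorithms with arbitrarily small positive exponents, then for every $e>0$, every language in P can be decided with polynomial work in parallel time $O(n^e)$ on inputs of length $n$.* ∎

## 7 Discussion

Theorem 5.1 gives the condition number a computational meaning. For the cones $C_w$, deciding systems with condition number at most $\kappa$ and evaluating circuits of depth $\kappa^2$ are interchangeable tasks, up to polynomial changes in size and polylogarithmic factors in depth.

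**The choice of norm.** In [9], $\bar u$ is the best linear approximation of the norm on $C_X$, although the analysis of the generalized von Neumann algorithm uses only the inequalities of Assumption 1. The set $K_w$ contains the unit ball centered at $(0;3)$. So the norm whose unit ball is the convex hull of $\pm(K_w\times\{1\})$ is within absolute constant factors of the Euclidean norm. For that norm $\beta=1$, our $\bar u$ is a best approximation, and Theorem 5.1 holds with different constants.

**Subgradient and Frank–Wolfe iterations.** By Lemma 4.3 and (4), the distance from $k_\Gamma$ to $K_w$ is $0$ if $\Gamma$ accepts and at least $\gamma/2$ otherwise. The function

$$f(y)=\max_{k\in K_w}\langle y,k-k_\Gamma\rangle$$

is convex and $6$-Lipschitz, and Lemma 4.2 computes its values and subgradients fast. Its minimum over the unit ball is the negative of that distance.

Suppose that an algorithm with polynomial work estimates this minimum to within $\epsilon$ in parallel time $\epsilon^{-e}(\log N)^{O(1)}$, with $e<2$. Taking $\epsilon=\gamma/5$ and applying Lemma 5.1 gives PSPACE = EXP. For the minimum of $\|k-k_\Gamma\|^2$ over $K_w$, the choice $\epsilon=\gamma^2/10$ gives the same conclusion for $e<1$. Thus, unless PSPACE = EXP, the exponents of the subgradient and Frank–Wolfe methods remain optimal in parallel time when the algorithm can read the code of the oracle.

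**Linear minimization versus projection.** Linear minimization over $K_w$ is in NC. Membership in $K_w$ and projection onto it are P-hard at inverse polynomial accuracy, although its inradius and circumradius are bounded by absolute constants from below and above. So the reduction from separation to optimization has no fast analogue, even for such bodies, unless P = NC.

**What is not proved.** Theorem 5.1 concerns the worst case over cones. We do not determine the exponent for the nonnegative orthant or the semi-definite cone, and the polynomials in Theorem 6.1 have very large degree. The dimension of $C_w$ is also a large power of $w$, so Theorem 5.1 does not restrict methods whose iteration counts grow polynomially with the dimension. Finally, our bounds concern parallel time in the bit model. They do not address total work, unit-cost real arithmetic, or the logarithmic factors in the bound of [9].
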